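\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\Mag{\mathrm{Mag}}
\def\reals{\mathbb{R}}

\title{Marginal Gains of Metric Magnitude from a Single Linear Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metric magnitude counts how many points of a dataset are effectively distinct. Andreeva, Ward, Skraba, Gao and Sarkar showed that it is far from submodular, by finding the high-dimensional limit of the magnitude gained when the center is added to the vertices of a cross-polytope. In this paper we give a short proof of their theorem from the definition of magnitude. The observation behind it is that one suitably large weight at the center already satisfies the weighting equation at every vertex. Only one linear equation in one unknown is then left, and solving it gives the gain in the factored form in which the theorem states it. The same method, with an identity for $\tanh$, proves their companion theorem that magnitude is submodular on the real line.
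\end{abstract}

\section{Introduction}

Magnitude assigns to a finite metric space a real number that can be read as its effective number of points. It first appeared as a measure of biological diversity~\citep{solow1994}, and was developed as a geometric invariant by \citet{leinster2013}. Computing it means solving a dense linear system, so for a large dataset it is natural to work with a greedily chosen subset. The usual guarantee for greedy selection~\citep{nemhauser1978} requires submodularity: a new point should contribute less when the set it joins is larger.

The main theorem of \citet{andreeva2025} shows how badly this can fail. It gives the limit, as $D\to\infty$, of the magnitude gained by adding the origin to $\{\pm te_1,\dots,\pm te_D\}\subset\reals^D$, and this limit is unbounded in $t$. Their proof inverts a block matrix, sums the entries of the inverse, expands the result and applies L'H\^opital's rule. They also prove that submodularity holds in dimension one, using a known formula for subsets of the line, a case analysis and Karamata's inequality.

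\paragraph{Our contributions.} We give simpler proofs of both theorems, with their statements unchanged. When a point is added to a set, the linear system that defines magnitude acquires one more equation. We write down by inspection two weight vectors that satisfy all the old equations, and move along the line through them until the new equation holds too.

For the cross-polytope (Section~\ref{sec:cross}), one vector is constant on the vertices and the other is concentrated at the origin. The proof needs no matrix inverse, positive definiteness or simultaneous equations, and nothing has to be expanded or factored. On the real line (Section~\ref{sec:line}), we write the gain as a product of three monotone factors, from which submodularity can be read off. Neither proof relies on a quoted result.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:related} compares the argument with the other available derivations. Complete proofs are in Appendix~\ref{app:proofs}.

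\section{Technical Background}\label{sec:background}

We need only the definitions of magnitude and submodularity.

\subsection{Metric Magnitude}

A \emph{weight vector} $w$ assigns real weights to finitely many points of a metric space, and weight zero to the rest. We write $\delta_p$ for a unit weight at $p$. The \emph{total} of $w$ is $\sum_y w(y)$, and its \emph{potential} at a point $x$ is
\[
G_w(x)=\sum_y e^{-d(x,y)}w(y).
\]
Both are linear in $w$.

\begin{definition}[Weighting and magnitude]
A \emph{weighting} of a finite set $X$ is a weight vector supported in $X$ whose potential is $1$ at every point of $X$. Its total is the \emph{magnitude} $\Mag(X)$.
\end{definition}

The choice of weighting does not matter~\citep[Lemma~1.1.2]{leinster2013}: if $w$ and $w'$ are weightings of $X$, both totals equal $\sum_{x,y}w(x)e^{-d(x,y)}w'(y)$. So exhibiting one weighting proves that the magnitude exists and also computes it. The empty set has magnitude $0$, and a single point has magnitude $1$. The next case already shows our method.

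\begin{example}\label{ex:two}
Let $d(q,p)=g>0$. The vectors $\delta_q$ and $e^g\delta_p$ both have potential $1$ at $q$, and so does $\delta_q+\lambda(e^g\delta_p-\delta_q)$ for every real $\lambda$. The potential of this combination at $p$ is $e^{-g}+\lambda(e^g-e^{-g})$, which is $1$ for $\lambda=1/(e^g+1)$. Hence
\[
\Mag(\{q,p\})=1+\frac{e^g-1}{e^g+1}=1+\tanh(g/2).
\]
\end{example}

\subsection{Submodular Functions}

\begin{definition}[Submodularity]
A real function $f$ on the finite subsets of a set is \emph{submodular} if $f(S\cup T)-f(S)\le f(T)-f(S\cap T)$ for all $S$ and $T$.
\end{definition}

We call $f(S\cup\{p\})-f(S)$ the \emph{gain} of a point $p\notin S$ over $S$. A function is submodular exactly when gains never increase as $S$ is enlarged. Indeed, the condition on gains is the case of the definition in which $T\setminus S$ is a single point. The general case follows by adding the points of $T\setminus S$ one at a time to both $S$ and $S\cap T$, and summing the gains.

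\section{The Gain from One Point}

We treat the cross-polytope first and the real line second. All distances are Euclidean.

\subsection{Failure of submodularity in high dimension}\label{sec:cross}

Fix $t>0$, write $e_1,\dots,e_D$ for the standard basis of $\reals^D$, and let $X=\{\pm te_1,\dots,\pm te_D\}$. Every point of $X$ is at distance $t$ from the origin, so a weight $e^t$ at the origin has potential $1$ throughout $X$. Seen from $X$, this one weight cannot be told apart from a weighting of $X$. Combining the two as in Example~\ref{ex:two} gives, in every dimension,
\begin{equation}\label{eq:gain}
\Mag(X\cup\{0\})-\Mag(X)=\frac{(e^t-M)^2}{e^{2t}-M},\qquad\text{where } M=\Mag(X).
\end{equation}
For instance, $t=5$ and $D=500$ give $M\approx541.2$ and a gain of about $7.18$, the value reported by \citet{andreeva2025}. As $D$ grows, almost all pairs of points of $X$ are at distance $t\sqrt2$, and $M$ tends to $e^{t\sqrt2}$. Their theorem is the result of putting this value into~\eqref{eq:gain}.

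\begin{theorem}[\citealp{andreeva2025}]\label{thm:main}
For every $t>0$, the sets $X=\{\pm te_1,\dots,\pm te_D\}\subset\reals^D$ satisfy
\[
\lim_{D\to\infty}\bigl(\Mag(X\cup\{0\})-\Mag(X)\bigr)=\frac{(e^t-e^{t\sqrt2})^2}{e^{2t}-e^{t\sqrt2}}.
\]
\end{theorem}

The limit is asymptotic to $e^{(2\sqrt2-2)t}$ as $t\to\infty$, so the gain of one point can be arbitrarily large. Submodularity would bound it by the gain over the empty set, which is $1$.

\subsection{Submodularity on the real line}\label{sec:line}

Let $S\subset\reals$ be finite and let $p\notin S$. Write $2a$ and $2b$ for the distances from $p$ to the nearest points of $S$ on its left and on its right. When there is no such point the distance is $\infty$, and we set $\tanh\infty=1$. We show that
\begin{equation}\label{eq:product}
\Mag(S\cup\{p\})-\Mag(S)=\tanh(a)\,\tanh(b)\,\tanh(a+b).
\end{equation}
None of the three factors can grow when $S$ is enlarged, which gives the second theorem.

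\begin{theorem}[\citealp{andreeva2025}]\label{thm:line}
Magnitude is submodular on the finite subsets of $\reals$.
\end{theorem}

\section{Related work}\label{sec:related}

Both theorems and the cross-polytope construction are due to \citet{andreeva2025}. A four-point counterexample to submodularity in the plane was given earlier by \citet[Example~2]{huntsman2022}. The constant weighting of a homogeneous space, with which both the original proof of Theorem~\ref{thm:main} and ours begin, is Speyer's~\citep[see][Proposition~2.1.5]{leinster2013}.

Identity~\eqref{eq:gain} is equivalent to known formulas, and our contribution is its derivation. The closest precedent is the gluing of two spaces at a constant distance in \citet[Section~2.3]{leinster2013}, where the weightings of the two pieces are rescaled by two coefficients. \citet[proof of Theorem~3.3]{pendyala2026} also solves the weighting equations for an added equidistant point. For the cross-polytope, this route solves a pair of simultaneous equations and arrives at the expression that Andreeva et al.\ obtain by block inversion,
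\[
\Mag(X\cup\{0\})=\frac{1+(1-2e^{-t})M}{1-e^{-2t}M}.
\]
One must then subtract $M$, clear denominators and recognize a square. That route is also elementary, so our saving over it is smaller than our saving over the original proof. Using the vector $e^t\delta_0$ makes one of the two equations hold automatically, and it produces the gain itself, already factored.

Another route uses general update formulas based on Schur complements~\citep{fung2019,huntsman2022,devriendt2025}. Let $\zeta=(e^{-d(x,y)})_{x,y\in X}$, let $w$ be the weighting of $X$, and let $z=(e^{-d(x,p)})_{x\in X}$. Proposition~C.1 of \citet{huntsman2022} gives the gain of $p$ as $(1-z^Tw)^2/(1-z^T\zeta^{-1}z)$, which specializes to~\eqref{eq:gain}. A complete proof along these lines has to derive that formula and check that the matrices involved are invertible. The direction in which we move is a multiple of the vector $(-\zeta^{-1}z,1)$ that underlies the formula, but we find it by inspection and need neither step.

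The expression for the magnitude of a subset of $\reals$ as a sum over its gaps is due to \citet{leinsterwillerton2013}; see also \citet[Corollary~2.3.4]{leinster2013}. Andreeva et al.\ quote it, and we reprove it, adding one point at a time as Leinster does. The product~\eqref{eq:product} then takes the place of their two-point case analysis and majorization argument.

\section{Conclusion}

We derived the cross-polytope limit of Andreeva et al.\ from two explicit weight vectors and one linear equation. The same step computes the gain on the real line, where a product formula makes diminishing returns visible. The method may be useful for other configurations in which a second solution of the old weighting equations can be seen from the geometry.

\begin{thebibliography}{9}

\bibitem[Andreeva et~al.(2025)]{andreeva2025}
Andreeva, R.; Ward, J.; Skraba, P.; Gao, J.; and Sarkar, R. 2025.
Approximating metric magnitude of point sets.
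In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}, volume 39, 15374--15381. arXiv:2409.04411.

\bibitem[Devriendt(2025)]{devriendt2025}
Devriendt, K. 2025.
The geometry of magnitude for finite metric spaces. arXiv:2510.14684.

\bibitem[Fung et~al.(2019)]{fung2019}
Fung, G.; Bunch, E.; and Dickinson, D. 2019.
Approximating the convex hull via metric space magnitude. arXiv:1908.02692.

\bibitem[Huntsman(2022)]{huntsman2022}
Huntsman, S. 2022.
Parallel black-box optimization of expensive high-dimensional multimodal functions via magnitude. arXiv:2201.11677.

\bibitem[Leinster(2013)]{leinster2013}
Leinster, T. 2013.
The magnitude of metric spaces. \emph{Documenta Mathematica}, 18: 857--905.

\bibitem[Leinster and Willerton(2013)]{leinsterwillerton2013}
Leinster, T.; and Willerton, S. 2013.
On the asymptotic magnitude of subsets of Euclidean space. \emph{Geometriae Dedicata}, 164: 287--310.

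\bibitem[Nemhauser et~al.(1978)]{nemhauser1978}
Nemhauser, G.~L.; Wolsey, L.~A.; and Fisher, M.~L. 1978.
An analysis of approximations for maximizing submodular set functions---I. \emph{Mathematical Programming}, 14: 265--294.

\bibitem[Pendyala(2026)]{pendyala2026}
Pendyala, V.~S. 2026.
Thirteen results in magnitude theory. arXiv:2610.13958.

\bibitem[Solow and Polasky(1994)]{solow1994}
Solow, A.~R.; and Polasky, S. 1994.
Measuring biological diversity. \emph{Environmental and Ecological Statistics}, 1: 95--103.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proofs of theorems}\label{app:proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Unit weights on $X$ have potential $\sigma=1+e^{-2t}+(2D-2)e^{-t\sqrt2}$ at every point of $X$. So the constant $w=1/\sigma$ on $X$ is a weighting, and $M=\Mag(X)=2D/\sigma$. Note that $M<e^{2t}$, because $\sigma>2De^{-2t}$.

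Compare $w$ with $v=e^t\delta_0$. Since every point of $X$ is at distance $t$ from the origin, we have
\[
\begin{array}{c|ccc}
 & \text{potential on }X & \text{potential at }0 & \text{total}\\ \hline
w & 1 & e^{-t}M & M\\
v & 1 & e^{t} & e^{t}
\end{array}
\]
By the first column, $w+\lambda(v-w)$ has potential $1$ on $X$ for every real $\lambda$. By the second, it also has potential $1$ at the origin, and so is a weighting of $X\cup\{0\}$, when
\[
\lambda=\frac{1-e^{-t}M}{e^t-e^{-t}M}=\frac{e^t-M}{e^{2t}-M}.
\]
By the third,
\[
\Mag(X\cup\{0\})-\Mag(X)=\lambda(e^t-M)=\frac{(e^t-M)^2}{e^{2t}-M}.
\]
As $D\to\infty$ we have $M=2D/\sigma\to e^{t\sqrt2}<e^{2t}$, and the theorem follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:line}}]
Suppose that a finite set $S\subset\reals$ has a weighting $w$ and largest point $q$, and let $p=q+g$ with $g>0$. The vectors $\delta_q$ and $e^g\delta_p$ have the same potential at every $x\le q$, so both $w$ and $v=w+e^g\delta_p-\delta_q$ have potential $1$ on $S$. At the new point,
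\[
G_w(p)=e^{-g}G_w(q)=e^{-g},\qquad G_v(p)=e^{-g}+e^g-e^{-g}=e^g.
\]
As in Example~\ref{ex:two}, the vector $w+(v-w)/(e^g+1)$ is therefore a weighting of $S\cup\{p\}$, and the gain is $(e^g-1)/(e^g+1)=\tanh(g/2)$. By induction from a single point, every nonempty finite subset of $\reals$ has magnitude $1+\sum\tanh(g/2)$, where $g$ runs over the gaps between consecutive points.

Now take any finite $S\subset\reals$ and $p\notin S$, with $a,b\in(0,\infty]$ as in Section~\ref{sec:line}. If $a$ and $b$ are finite, inserting $p$ splits a gap $2a+2b$ into gaps $2a$ and $2b$, so
\[
\Mag(S\cup\{p\})-\Mag(S)=\tanh a+\tanh b-\tanh(a+b).
\]
This also holds when exactly one of $a,b$ is infinite, since $p$ then creates one new gap, and when both are infinite, since $S$ is then empty and the gain is $1$. The addition law
\[
\tanh a+\tanh b=(1+\tanh a\,\tanh b)\tanh(a+b),
\]
valid for all $a,b\in(0,\infty]$, turns the gain into the product~\eqref{eq:product}. Its factors are positive and nondecreasing in $a$ and $b$, and enlarging $S$ cannot increase $a$ or $b$. Hence gains never increase as $S$ is enlarged, and magnitude is submodular.
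\end{proof}

\end{document}
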